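# Tracking Limits in Super-Sampled Mean Field Control with Strict Bounds on Individual Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Bušić and Meyn control a population of on/off loads with two devices. Local opt-out keeps each load's quality of service (QoS) in a fixed interval, and super-sampling lets $m$ classes of loads decide in rotation. This paper asks how accurately such a population can track a small reference signal, over all causal policies.

The QoS metric is a sum of past modes $\pm1$ with nonincreasing summable weights, the first equal to 1. It is confined to $[-b,b]$, with $b>2$. The constraint enters only through an explicit number $a\in(0,1]$, the largest mean mode that a load can sustain.

*Tracking error has a floor*

(i) Fix $m$, and let the reference be a linear process of amplitude $\varepsilon\to0$. The RMS error is at least of order $\varepsilon^2/a$, unless the spectrum vanishes at all $m-1$ harmonics of the load sampling frequency.

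(ii) Let the reference be an Ornstein–Uhlenbeck process with volatility $\sigma\to0$, and let $m\to\infty$. The least RMS error in the mean-field model is asymptotic to
$$\frac{\kappa\sigma^2}{2\pi a}\log\min(m,\sigma^{-2}),\qquad \kappa=\sqrt3\int_0^1\frac{dt}{\sqrt{1-t^6}}=2.103\ldots$$

*The fixed rotation is responsible*

(iii) In the setting of (ii), loads that choose their own switching times, with the same minimum dwell time and QoS bound, attain error at most $(1+o(1))\sigma^2$.

## I. Introduction

Flexible loads can supply regulation to a power grid if two parties are satisfied. The balancing authority (BA) needs aggregate consumption to follow a reference, and each consumer needs a guarantee on QoS.

Chen, Bušić and Meyn [1] provide the guarantee through opt-out control, and find in simulations that it has little effect on tracking. Their architecture also uses *super-sampling* [2], in which decision times are staggered so that the delay seen by the grid is divided by $m$. The sequel [3] refines the statistics of QoS and studies the tradeoff with tracking numerically. The obstruction identified in this work concerns the population mean: the filtered reference must stay within the QoS interval.

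For a small Gaussian reference, that obstruction is exponentially rare. This paper identifies another that is always present. Under accurate tracking the classes drift apart like random walks, and they can be brought together only by accepting tracking error. We compute the resulting floor. To our knowledge, no such bound has been given for this architecture.

The analysis is related to planar random matching, where a logarithm was found by Ajtai, Komlós and Tusnády [4] and the quadratic constant by Ambrosio, Stra and Trevisan [5]. Shor [6] obtained the order of the cost when one coordinate is uniformly bounded.

The closest causal results treat time as a second spatial dimension. Kanoria, Montanari, Tse and Zhang [7] analyze a line of storage devices, up to logarithmic factors. Kanoria [8], [9] introduces hierarchical policies for dynamic matching and determines the optimal cost on a line up to constant factors.

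The closest exact results are static. Armegioiu, Goldman, Grotto and Trevisan [10] characterize matching constants through a martingale control problem indexed by scale, and that viewpoint is used here. Related control problems for bounded martingales are solved in [11]. The present paper adds the reduction from load control, and an explicit constant for a problem that is both causal and subject to a pathwise two-sided constraint.

Section II defines the model, Section III states the results, and Section IV applies them to the pool example of [1]. *All proofs are collected in the Appendix.*

## II. Super-sampled control and the mean-field model

### A. Super-sampling

The unit of time is the sampling period of a load, and grid times are the multiples of $1/m$. The loads form $m$ equal classes. At each grid time one class decides, in rotation. Each of its members selects a mode $\ell\in\{-1,+1\}$ (off or on) and holds it for one unit of time.

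A *policy* selects the modes at time $t$ using the reference $\{r_s:s\le t\}$ and random variables independent of $r$. Let $u_t$ be the conditional mean, given $r$, of the average mode selected at time $t$. The mean-field output and the error are
$$y_t=\frac1m\sum_{k=0}^{m-1}u_{t-k/m},\qquad e_t=r_t-y_t. \tag{1}$$
Thus $y_t$ is twice the power deviation in [1]. Performance is measured by
$$\mathcal E^2=\limsup_{T\to\infty}\frac1{mT}\sum_{0<t\le T}\mathsf E[e_t^2].$$
Conditioning on $r$ can only reduce mean square error. Our lower bounds therefore also apply to finite populations under centralized control.

### B. Strict QoS bounds

A load with successive modes $\{\ell_\tau:\tau\in\mathbb Z\}$ has QoS
$$\mathcal L_\tau=\sum_{k\ge0}q_k\ell_{\tau-k},\qquad 1=q_0\ge q_1\ge\cdots\ge0,\qquad \bar q:=\sum_kq_k<\infty. \tag{2}$$
This includes the discounted and moving-window metrics of [1], after centering. Fix $b\in(2,\infty]$. A policy is *admissible* if, almost surely, $|\mathcal L_\tau|\le b$ for every load and every $\tau$. Let $\mathcal E^*$ be the infimum of $\mathcal E$ over admissible policies.

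Let $s_k(x)=2\lceil k(1+x)/2\rceil-k$, the least integer that is at least $kx$ and has the parity of $k$. Define
$$\Theta(x)=\sum_{k\ge1}(q_{k-1}-q_k)s_k(x),\qquad a=\max\{x\in[0,1]:\Theta(x)\le b\}.$$
The maximum exists because $\Theta$ is nondecreasing and left-continuous. Since $\bar qx\le\Theta(x)\le\bar qx+2$,
$$\min\{1,(b-2)/\bar q\}\le a\le\min\{1,b/\bar q\}. \tag{3}$$

The following lemma is an instance of the extremal property of evenly spaced sequences, as in Hajek [12].

**Lemma 2.1.**

(i) Every causal signal $u$ with $|u_t|\le a$, and $u_t=0$ for $t\le0$, is produced by an admissible policy in which the BA broadcasts only $u_t$.

(ii) For each $a'>a$ there is an integer $F$, independent of $m$ and $r$, such that every admissible policy satisfies
$$|X_t|\le a',\qquad X_t:=\frac1F\sum_{i=0}^{F-1}u_{t-i}. \tag{4}$$

## III. Limits on tracking performance

### A. A fixed number of classes

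The moving average in (1) has $m-1$ zeros on the unit circle. These give a lower bound for a class of references that includes all stable ARMA models.

**Proposition 3.1.** Let $r_t=\varepsilon\sum_{k\ge0}g_kN_{t-k/m}$, where $N$ is i.i.d. with mean zero and variance one, and $\sum|g_k|<\infty$. Put $G(z)=\sum g_kz^k$ and $S(\theta)=|G(e^{i\theta})|^2$. For fixed $m$, $b$ and $\{q_k\}$,
$$\liminf_{\varepsilon\to0}\frac{\mathcal E^*}{\varepsilon^2}\ge\frac1a\sum_{k=1}^{m-1}S\Big(\frac{2\pi k}m\Big)\sin\frac{\pi k}m .$$

### B. Many classes

To compare different values of $m$ we use a reference defined in continuous time. Let $r$ be the stationary solution of
$$dr_t=-\gamma r_t\,dt+\sigma\,dB_t, \tag{5}$$
where $B$ is standard Brownian motion. Its samples form an AR(1) process. Write $\Lambda=\log\min(m,\sigma^{-2})$.

**Theorem 3.2.** Fix $\gamma>0$, $b$ and $\{q_k\}$. As $\sigma\to0$ and $m\to\infty$, at arbitrary relative rates,
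$$\mathcal E^*=(1+o(1))\frac{\kappa\sigma^2\Lambda}{2\pi a},\qquad \kappa=\sqrt3\int_0^1\frac{dt}{\sqrt{1-t^6}}.$$

Without a QoS constraint, $a=1$. In this limit the constraint therefore multiplies the best possible error by exactly $1/a$.

A latency of one grid step adds at most $\sigma/\sqrt m$ to the error. Hence the theorem also holds with that latency when $m\ge\sigma^{-2}$. In this range the delay $1/m$ can be made arbitrarily small, while the error remains asymptotic to $\kappa\sigma^2\log(1/\sigma)/(\pi a)$.

### C. Origin of the constant

This subsection is heuristic and is not used in the proofs.

Arrange the decisions of one period as a profile $u^\tau(\theta)=u_{\tau-1+\theta}$, $0<\theta\le1$, and do the same for $e$. Differentiating (1) gives
$$u^{\tau+1}(\theta)-u^\tau(\theta)+\partial_\theta e^{\tau+1}(\theta)=\dot r_{\tau+\theta}. \tag{6}$$
The classes form a ring of integrators driven by white noise, and tracking error is the flux between them.

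A Fourier mode of wavenumber $\mu$ can be held at variance $V$ with mean square flux $\sigma^4/(4\mu^2V)$. Index the scales by $s=\Lambda^{-1}\log\mu\in[0,1]$. A band of width $ds$ that contributes variance $V_s\,ds$ to the profile then costs $(\sigma^2\Lambda/2\pi)^2\,ds/V_s$.

Local averages of the profile form a martingale in $s$, which must stay in $[-a,a]$. For $a=1$, minimizing $\mathsf E\int_0^1ds/V_s$ gives the value function $(1-s)^2w(x)$, where $w''=2w^2$ and $w(\pm1)=\infty$. The solution has $w(0)=\kappa^2$.

### D. Loads without a fixed clock

A super-sampled load changes mode at most once per unit of time. That restriction alone does not cause the floor in Theorem 3.2.

**Proposition 3.3.** Suppose that a load may read the broadcast and change mode at any grid time, provided successive changes are at least one unit apart. Let $y_t$ be the mean mode at time $t$, and let $\ell_\tau$ in (2) be the load's average mode over the $\tau$th unit period. For the reference and limit of Theorem 3.2, there is a causal policy with $|\mathcal L_\tau|\le b$ and
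$$\mathcal E\le(1+o(1))\sigma^2 .$$

## IV. Application to pools

The experiments in [1] use $q_k=0.9975^k$ and $b=20$. Then $\bar q=400$, and (3) gives $0.045\le a\le0.05$. In the limit of Theorem 3.2, this guarantee multiplies the optimal RMS error by a factor between $20$ and $22.3$.

For $m=6$, the value used in [1], Proposition 3.1 gives
$$\liminf_{\varepsilon\to0}\varepsilon^{-2}\mathcal E^*\ge20\big[S(\pi/3)+\sqrt3\,S(2\pi/3)+S(\pi)\big].$$
These frequencies correspond to periods of 30, 15 and 10 minutes.

These limits are consistent with the accurate tracking reported in [1]. The floor is quadratic in the signal amplitude, and the reference there is low-pass filtered, which reduces all three spectral values. We make no claim about the accuracy of the asymptotics at the simulated amplitudes.

## V. Conclusions

Under super-sampling, a strict QoS guarantee costs accuracy even when the population is far from its energy capacity. For the reference (5), with small volatility and many classes, Theorem 3.2 gives the leading term of that cost, and no redesign of the local or grid-level controller can lower it. Releasing the decision times removes both the logarithm and the factor $1/a$.

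The exact constant for fixed $m$ is not determined here, nor is the behavior when the QoS horizon grows as the signal shrinks.

## References

[1] Y. Chen, A. Bušić, S. Meyn, "Individual risk in mean field control with application to automated demand response," *IEEE CDC*, 2014. arXiv:1409.6941.

[2] S. Meyn, P. Barooah, A. Bušić, Y. Chen, J. Ehren, "Ancillary service to the grid using intelligent deferrable loads," *IEEE Trans. Automat. Control* 60, 2015.

[3] Y. Chen, A. Bušić, S. Meyn, "Estimation and control of quality of service in demand dispatch," arXiv:1609.00051.

[4] M. Ajtai, J. Komlós, G. Tusnády, "On optimal matchings," *Combinatorica* 4, 1984.

[5] L. Ambrosio, F. Stra, D. Trevisan, "A PDE approach to a 2-dimensional matching problem," *Probab. Theory Related Fields* 173, 2019.

[6] P. W. Shor, "How to pack better than Best Fit: tight bounds for average-case on-line bin packing," *FOCS*, 1991.

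[7] Y. Kanoria, A. Montanari, D. Tse, B. Zhang, "Distributed storage for intermittent energy sources: control design and performance limits," arXiv:1110.4441.

[8] Y. Kanoria, "Dynamic spatial matching," arXiv:2105.07329.

[9] Y. Kanoria, "Near-clairvoyant dynamic two-sided matching on the line," arXiv:2611.39087.

[10] V. Armegioiu, M. Goldman, F. Grotto, D. Trevisan, "Exact asymptotics for the 2D Euclidean random matching problem," arXiv:2609.08717.

[11] J. Backhoff-Veraguas, X. Zhang, "Specific Wasserstein divergence between continuous martingales," arXiv:2404.19672.

[12] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.* 10, 1985.

## Appendix

### A. Proof of Lemma 2.1

Put $\Sigma_{\tau,k}=\ell_\tau+\dots+\ell_{\tau-k+1}$. Summation by parts gives
$$\mathcal L_\tau=\sum_{k\ge1}(q_{k-1}-q_k)\Sigma_{\tau,k}. \tag{7}$$

(i) Each load has a counter whose value at time zero is independent and uniform on $[0,1)$. At each decision it adds $(1+u_t)/2$, and it runs exactly when the integer part increases. Its conditional mean mode is $u_t$.

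Among $k$ consecutive decisions, neither mode occurs more than $\lceil k(1+a)/2\rceil$ times. Hence $|\Sigma_{\tau,k}|\le s_k(a)$, and $|\mathcal L_\tau|\le\Theta(a)\le b$.

(ii) We may assume $a'<1$. Choose $x\in(a,a')$. Since $\Theta(x)>b$ and $\sum k(q_{k-1}-q_k)=\bar q<\infty$, there is $k_0$ with
$$\sum_{k\le k_0}(q_{k-1}-q_k)s_k(x)-\sum_{k>k_0}(q_{k-1}-q_k)k>b.$$
By parity, $\Sigma_{\tau,k}\ge kx$ implies $\Sigma_{\tau,k}\ge s_k(x)$. So (7) shows that for each $\tau$, some $k\le k_0$ has $\Sigma_{\tau,k}<kx$.

Removing such blocks successively from the end of a window gives $\Sigma_{\tau,F}\le Fx+k_0$. The same holds for $-\Sigma_{\tau,F}$. Take $F\ge k_0/(a'-x)$ and average over the class. ∎

### B. Proof of Proposition 3.1

Fix $a'>a$ and an admissible policy. Along a subsequence of horizons, the time averages of $\mathsf E[u_tN_{t-k/m}]$ converge for every $k$. By causality the limits vanish for $k<0$. Let $U(z)$ be their generating function, and set
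$$H(z)=\frac{1-z^m}{m(1-z)},\qquad H_F(z)=\frac1F\sum_{i<F}z^{mi}.$$
Bessel's and Jensen's inequalities, with (1) and (4), give the Hardy space bounds
$$\|\varepsilon G-HU\|_2\le\mathcal E,\qquad \|H_FU\|_2\le a'.$$

For $1\le k<m$ put $z_k=(1-2\lambda\sin(\pi k/m))e^{2\pi ik/m}$. As $\lambda\downarrow0$, we have $|H(z_k)|\sim\lambda$ and $H_F(z_k)\to1$. The Gram matrix of the normalized kernels $\sqrt{1-|z_k|^2}/(1-\bar z_kz)$ tends to the identity. Therefore, uniformly over $f$ in the Hardy space,
$$\sum_k4\lambda\sin(\pi k/m)\,|f(z_k)|^2\le(1+o(1))\|f\|_2^2 .$$

Let $\Sigma$ be the sum in the proposition, which we may assume positive. Apply this inequality to $\varepsilon G-HU$ and to $H_FU$. Minkowski's inequality gives
$$2\varepsilon\sqrt{\lambda\Sigma}\le(1+o(1))(\mathcal E+\lambda a').$$
The choice $\lambda=\varepsilon^2\Sigma/a'^2$ yields $\mathcal E\ge(1-o(1))\varepsilon^2\Sigma/a'$, uniformly over policies. Let $a'\downarrow a$. ∎

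### C. Preliminaries for Theorem 3.2

**The function $w$.** Let $v$ solve $v''=-\kappa^6v^5$, with $v(0)=1/\kappa$ and $v'(0)=0$. Then $3v'^2=1-\kappa^6v^6$, so $v$ is smooth and periodic on $\mathbb R$. By the definition of $\kappa$, its first zeros are $\pm1$. On $(-1,1)$ we have $0<v(x)\le1-|x|$, and $w=v^{-2}$ satisfies
$$w''=2w^2,\qquad (w^2)''\le7w^3,\qquad w\ge w(0)=\kappa^2. \tag{8}$$

**Cells.** Fix an integer $K\ge2$. The cells of level $j$ are the intervals of length $h_j=K^{-j}$ that partition $[0,1]$. Let $P_j$ denote averaging over these cells, and put $\nu_j=\sigma h_j^{-1/2}$. For a cell $I$ with left endpoint $\theta_I$, write
$$\langle f,\psi\rangle_I=\int_0^1f(\theta_I+h_js)\psi(s)\,ds.$$

Let $\mathcal V$ be the space of continuous functions that vanish at $0$ and $1$ and are linear on the level-one cells. The eigenfunctions of $\int\psi'^2$ relative to $\int\psi^2$ on $\mathcal V$ are interpolated sines. The eigenvalues are
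$$6K^2\,\frac{1-\cos(\pi k/K)}{2+\cos(\pi k/K)}\ge(\pi k)^2,\qquad 1\le k<K, \tag{9}$$
where the inequality follows from the min–max principle.

**Notation.** Given $1\le\mu_1\le\dots\le\mu_p$, set
$$Q(z)=\sum_k\frac{z_k^2}{\mu_k},\qquad |z|_\mu^2=\sum_k\frac{z_k^2}{\mu_k^2},\qquad c=\frac12\sum_k\frac1{\mu_k}.$$

A superscript $+$ denotes the value one period later. The symbol $\mathbb A$ denotes expectation, averaged over the cells of the current level and over the first $T$ periods, with $T\to\infty$ along a free ultrafilter. No estimate depends on the ultrafilter.

Constants may depend on fixed parameters, but not on $\sigma$, $m$, the level or the policy. Both halves of the proof end with the telescoping identity
$$2(n-j)A_j-(n-j)^2(A_{j+1}-A_j)=(n-j+1)^2A_j-(n-j)^2A_{j+1}-A_j. \tag{10}$$

### D. Proof of Theorem 3.2: lower bound

Fix $a'>a$ and divide $u,X,r,e,\sigma$ by $a'$, leaving $\Lambda$ unchanged. Now $|X|\le1$, and it suffices to prove $\mathcal E\ge(\kappa-o(1))\sigma^2\Lambda/2\pi$. We may assume $\mathcal E\le\sigma^2\Lambda$.

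**Step 1: independent forcing.** Extend $u$ and $X$ to be constant on the intervals $(t-1/m,t]$, and interpolate the samples of $r$ and $e$ linearly. Then (6) holds exactly, and the mean square of $e$ does not increase.

Given the past at time $\tau$, the right side of (6) has mean $f(\theta)r_\tau$, where $f$ is the derivative of the interpolant of $e^{-\gamma\theta}$. Put $\hat u^\tau=u^\tau+r_\tau f/(1-e^{-\gamma})$. Then
$$\hat u^{\tau+1}-\hat u^\tau+\partial_\theta e^{\tau+1}=Z^{\tau+1}, \tag{11}$$
where $Z^{\tau+1}$ is centered Gaussian and independent of the past. By (5), it differs from the derivative of the interpolant of $\sigma B$ by a function with pointwise standard deviation $O(\sigma)$.

**Step 2: test functions.** Fix $\rho\in(0,1)$, then $\delta\in(0,0.1)$, and then a large $K$. Let $\bar w$ be smooth and positive on $\mathbb R$, constant outside a compact set, and equal to $\rho^2w(\rho x)$ on $[-1,1]$. On that interval, $\bar w''=2\bar w^2$ and $\bar w\ge\rho^2\kappa^2$.

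Let $p=\lfloor\delta K\rfloor$. Take the first $p$ orthonormal eigenfunctions $\psi_k$ of $\int\psi'^2$ on the zero-mean subspace of $\mathcal V$, with eigenvalues $\mu_k^2$. Interlacing and (9) give, for large $K$,
$$\pi\le\mu_k\le(1+\delta)\pi(k+1),\qquad c\ge(1-2\delta)\frac{\log K}{2\pi}. \tag{12}$$
Also fix $\chi\in\mathcal V$ with mean one.

Put $n=\lfloor\Lambda/\log K\rfloor$ and consider only the levels $\delta n\le j\le(1-\delta)n$. For these, $h_j$, $\nu_j$ and $1/(mh_j)$ are exponentially small in $n$.

For a cell $I$ of level $j$, set $z_k=\langle\hat u^\tau,\psi_k\rangle_I$ and $x=\langle\hat u^\tau,\chi\rangle_I$. Integration by parts in (11) gives
$$z_k^+-z_k=\nu_jg_k+\nu_j^2\mu_k\tilde e_k,\qquad x^+-x=\nu_jg_0+\nu_j^2\tilde e_0, \tag{13}$$
where
$$\tilde e_k=\sigma^{-2}\langle e^{\tau+1},\psi_k'/\mu_k\rangle_I,\qquad \tilde e_0=\sigma^{-2}\langle e^{\tau+1},\chi'\rangle_I .$$
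The $g_k$ are centered Gaussian, independent of the past, with bounded variances. Averaging a test function over grid intervals changes it by a relative $L^2$ error $O(1/(mh_j))$. So $(g_1,\dots,g_p)$ has covariance $\mathrm{Id}+o(1)$.

Let $\sigma^4E_j^2$ be the long-run mean square of $(P_{j+1}-P_j)e^\tau$. The functions $\psi_k'/\mu_k$ are orthonormal. They and $\chi'$ have mean zero and are constant on the level-one cells. With $\tilde e=(\tilde e_1,\dots,\tilde e_p)$, it follows that
$$\mathbb A|\tilde e|^2\le E_j^2,\qquad \mathbb A\tilde e_0^2\le CE_j^2,\qquad \sum_jE_j^2\le\mathcal E^2/\sigma^4=O(n^2). \tag{14}$$

**Step 3: one level.** Fix $R\ge(2c+8)/\delta$. Let $\Gamma$ be smooth, equal to the identity on $[0,R]$ and constant on $[2R,\infty)$, with $0\le\Gamma'\le1$ and $|s\Gamma''(s)|\le4$. With $R'=2R\mu_p$, define
$$\lambda(x)=c(n-j)\bar w(x),\qquad V=\Gamma(\lambda(x)Q(z)),\qquad U=\lambda(x)\min\{\lambda(x)|z|^2,R'\}.$$

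As a function of $(\sqrt n\,z,x)$, $V$ and its derivatives through order three are uniformly bounded. In particular $\mathbb A[V^+-V]=0$. Expand this identity using (13), to second order in the Gaussian terms and first order in the error terms. By (14), the averaged remainder is $O(n^2\nu_j^3+n^3\nu_j^4)=o(\nu_j^2)$. Dividing by $\nu_j^2$ gives
$$\mathbb A\big[\tfrac12\Delta_zV+2\lambda\Gamma'\,z\cdot\tilde e\big]=O(E_j)+o(n).$$

If $\lambda Q>R$ then $U\ge R\lambda$. Therefore
$$\tfrac12\Delta_zV=2c\lambda\Gamma'+2\lambda^2\Gamma''|z|_\mu^2\ge2c\lambda-(2c+8)\lambda\mathbf 1_{\{\lambda Q>R\}}\ge2c\lambda-\delta U.$$
If $\Gamma'\ne0$ then $U=\lambda^2|z|^2$, so $|2\lambda\Gamma'z\cdot\tilde e|\le|\tilde e|^2+U$. We obtain
$$E_j^2\ge\mathbb A[2c\lambda-(1+\delta)U]-O(E_j)-o(n). \tag{15}$$
By (14), the last two terms sum over the levels to $o(n^2)$.

**Step 4: passing to the bounded profile.** The difference $\hat u^\tau-X^\tau$ is a fixed combination of $F-1$ increments of $\hat u$, plus a term with pointwise RMS value $O(\sigma)$. By (13) and (14), replacing $\hat u^\tau$ with $X^\tau$ changes $(z,x)$ by $O(\nu_j)$ in RMS.

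Both $\lambda$ and $U$ have Lipschitz constants $O(n^{3/2})$ in $z$ and $O(n)$ in $x$. So (15) remains true with $(z,x)$ computed from $X^\tau$, as we now assume.

Let $\Pi_j$ be the orthogonal projection onto the functions that are linear with mean zero on each level-$j$ cell. Projection to a finer level preserves slopes, so $\|\Pi_i\Pi_j\|=K^{-|i-j|}$. Thus $\|\sum f_j\|^2\le3\sum\|f_j\|^2$ whenever $f_j$ lies in the range of $\Pi_j$. By duality, $\sum_j\|\Pi_jX^\tau\|^2\le3$.

On the cell $I$, let $M$ be the mean of $X^\tau$. Let $D$ and $D'$ be the RMS values of $(P_{j+1}-P_j)X^\tau$ and $\Pi_{j+1}X^\tau$. Then
$$\sum_j\mathbb AD^2\le1,\qquad \sum_j\mathbb AD'^2\le3.$$

Each $\psi\in\mathcal V$ equals $P_1\psi+\Pi_1\psi$, and $\|\Pi_1\psi\|=\|\psi'\|/(K\sqrt{12})$. With (12), this gives
$$|x-M|\le C(D+D'),\qquad |z|\le D+2\delta D'.$$
Replacing $x$ by $M$ in (15) thus costs $O(n^{3/2})$ in total over the levels. Replacing $|z|$ by $D$ then costs at most $C_\rho\delta c^2n^2$, where $C_\rho$ denotes a constant depending only on $\rho$.

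**Step 5: summation.** We claim that
$$\langle\bar w(P_{j+1}X^\tau),1\rangle_I-\bar w(M)\ge(1-o(1))\,\bar w(M)^2\min\{D^2,R'/\lambda(M)\}.$$
To see this, shrink the zero-mean increment $(P_{j+1}-P_j)X^\tau$ until its mean square equals the minimum on the right. By convexity, this cannot increase the left side. The shrunken increment is constant on each of $K$ equal subcells, so it is uniformly $O(n^{-1/2})$. Taylor's formula and $\bar w''=2\bar w^2$ prove the claim.

Put $A_j=\mathbb A\bar w(M)$ at level $j$. This sequence is nondecreasing and lies in $[\rho^2\kappa^2,C_\rho]$. Summing (15) yields
$$\frac{\mathcal E^2}{\sigma^4}\ge c^2\sum_j\big[2(n-j)A_j-(n-j)^2(A_{j+1}-A_j)\big]-C_\rho\delta c^2n^2-o(n^2).$$
By (10), the right side is at least $c^2n^2(\rho^2\kappa^2-C_\rho\delta-o(1))$. By (12), $cn\ge(1-2\delta-o(1))\Lambda/2\pi$. Let $\delta\downarrow0$, then $\rho\uparrow1$, and then $a'\downarrow a$. ∎

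### E. Proof of Theorem 3.2: upper bound

We construct a controller for one cell, combine the cells to track a Brownian bridge, and convert the result into a load policy.

**Step 1: one cell.** On $\mathcal B=\{Q<R\}$ put $\Phi=-R\log(1-Q/R)$. Given $\xi\in\mathcal B$, $\eta>0$ and $\omega\in\mathbb R^p$, let $\xi^\circ$ minimize $\Phi(x)+\eta^{-2}|x-\xi|_\mu^2$. Set $s=1-Q(\xi^\circ)/R$ and
$$\xi^+=\xi^\circ+\eta\omega\,\mathbf 1_{\{\eta|\omega|\le R^{1/4}s\}}. \tag{16}$$
This rule is odd in $(\xi,\omega)$.

**Lemma E.1.** Fix $\{\mu_k\}$ and $\delta\in(0,1)$. For large $R$ there is $C$ such that $\xi^+\in\mathcal B$ and $|\xi^+-\xi|\le\eta(C+|\omega|)$. If $\omega$ is centered Gaussian with covariance at most $(1+\delta)\mathrm{Id}$, then
$$\mathsf E\big[\Phi(\xi^+)+\eta^{-2}|\xi^+-\xi-\eta\omega|_\mu^2\big]\le\Phi(\xi)+\eta^2\big[2c(1+2\delta)-(1-\delta)|\xi|^2\big]+C\eta^4 .$$

*Proof.* The minimizer satisfies $\xi_k=(1+\eta^2\mu_k/s)\xi_k^\circ$. Put $\Xi=|\xi^\circ|/s$. Then $|\xi-\xi^\circ|_\mu=\eta^2\Xi$, and convexity of $\Phi$ gives
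$$\Phi(\xi^\circ)\le\Phi(\xi)-2\eta^2\Xi^2.$$
Also $Rs\ge Q(\xi)-Q(\xi^\circ)\ge2s\eta^2\Xi^2$. Hence $\eta\Xi\le\sqrt R$, which gives the bound on $|\xi^+-\xi|$.

Within distance $R^{1/4}s$ of $\xi^\circ$, we have $1-Q/R=s(1+O(R^{-1/4}))$. Thus $\xi^+\in\mathcal B$. Since $s^{-2}\le1+2\Xi^2/R$, on the same ball
$$\nabla^2\Phi=\frac{\nabla^2Q}{1-Q/R}+\frac{\nabla Q\,\nabla Q^{\mathsf T}}{R(1-Q/R)^2}\le\nabla^2Q+O(R^{-1/4})(1+\Xi^2)\,\mathrm{Id}.$$

The accepted and rejected parts of $\omega$ in (16) both have mean zero. Consequently
$$\mathsf E\Phi(\xi^+)\le\Phi(\xi^\circ)+\eta^2\big[2c(1+\delta)+O(R^{-1/4})(1+\Xi^2)\big],$$
$$\eta^{-2}\mathsf E|\xi^+-\xi-\eta\omega|_\mu^2\le\eta^2\Xi^2+\frac{\eta^2\,\mathsf E|\omega|^4}{R^{1/2}s^2}.$$
For large $R$ these bounds add to the desired inequality, with $\Xi^2$ in place of $|\xi|^2$. Finally, $|\xi|\le(1+\mu_p\eta^2)\Xi$ implies $\Xi^2\ge|\xi|^2-C\eta^2$. ∎

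**Step 2: the hierarchy.** Let $W$ be Brownian motion with variance $\sigma^2$ per unit time. Its bridge in period $\tau$ is
$$\widetilde W^\tau(\theta)=W_{\tau-1+\theta}-W_{\tau-1}-\theta(W_\tau-W_{\tau-1}).$$
Let $\widetilde W_n^\tau$ be its linear interpolant on the level-$n$ cells.

**Lemma E.2.** Fix $K$ and $\delta\in(0,1)$. Suppose that $n\to\infty$, $n\sigma^2K^n\to0$ and $K^{n-1}\le m$. There are zero-mean functions $Y^\tau:[0,1]\to(-1,1)$, determined by $W$ up to time $\tau$, such that
$$\widetilde W_n^\tau(\theta)-\int_0^\theta(Y^\tau-Y^{\tau-1}) \tag{17}$$
has long-run RMS value, over the grid points $\theta$, at most
$$(1+o(1))\frac{(1+\delta)(1+2\delta)}{1-\delta}\cdot\frac{\kappa\sigma^2n(1+\log K)}{2\pi}.$$

*Proof.* Let $p=K-1$, and let $\mu_k^2$ be the eigenvalues (9), so that $c\le(1+\log K)/2\pi$. The normalized derivatives $\phi_k$ of the eigenfunctions form an orthonormal basis of the zero-mean step functions of level one. Their primitives are orthogonal, with norms $1/\mu_k$. Let $\phi_I$ be the vector $(\phi_k)$ transported to the cell $I$ without changing its values, and extended by zero.

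Put
$$n'=\lceil(1+\delta)n\rceil,\qquad c'=\frac{1+2\delta}{1-\delta}\,c,\qquad \alpha_j(x)=\frac{v(x)}{\sqrt{c'(n'-j)}}.$$
Each cell $I$ of level $j<n$ carries a state $\xi\in\mathcal B$, initially zero. Define $Y_0=0$ and
$$Y_{j+1}=M+\alpha_j(M)\,\xi\cdot\phi_I\quad\text{on }I,$$
where $M$ is the value of $Y_j$ on $I$. The function $Y^\tau$ is $Y_n$, computed from the states at time $\tau$.

*Pathwise bounds.* We have $|Y_{j+1}-Y_j|\le Cn^{-1/2}v(Y_j)$. For large $n$, induction gives $|Y_j|<1$, and $v$ changes by a factor $1+O(n^{-1/2})$ between $Y_j$ and $Y_{j+1}$. Taylor's formula and (8) give
$$\langle w(Y_{j+1}),1\rangle_I=w(M)+(1+o(1))\,w(M)^2\alpha_j(M)^2|\xi|^2. \tag{18}$$
They also give $\langle w(Y_{j+1})^2,1\rangle_I\le(1+C/n)w(M)^2$, and hence
$$\int_0^1w(Y_j)^2\le C,\qquad j\le n. \tag{19}$$

*Update.* Expand the derivative of the next bridge $\widetilde W_n^{\tau+1}$ as $\sum_{j<n}\sum_I\nu_j\,g_I\cdot\phi_I$. The vectors $g_I$ are independent standard Gaussians. Let $\nu_j\bar g_I$ be the value on $I$ of the terms from coarser levels. Then $\bar g_I$ is independent of $g_I$ and has variance $1-h_j$.

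Update the state of $I$ by (16), with
$$\eta=\nu_j/\alpha_j(M),\qquad \omega=g_I-\alpha_j'(M)\,\bar g_I\,\xi.$$
The second term in $\omega$ accounts for the random motion of the scale $\alpha_j(M)$. Given the past, $\omega$ is centered Gaussian with covariance at most $(1+C/n)\mathrm{Id}$, so Lemma E.1 applies.

*Cost of one level.* Define the actual defect and the defect controlled by that lemma:
$$d=\alpha_j(M^+)\xi^+-\alpha_j(M)\xi-\nu_jg_I,\qquad d^0=\alpha_j(M)(\xi^+-\xi-\eta\omega).$$
Put $\lambda=\alpha_j(M)^{-2}$ and $A_j=\mathbb Aw(M)$. Since $\Phi$ is nonnegative and initially zero, averaging Lemma E.1 gives
$$\nu_j^{-4}\mathbb A|d^0|_\mu^2\le(1-\delta)\,\mathbb A[\lambda(2c'-|\xi|^2)]+C\nu_j^2\mathbb A\lambda^2.$$
By (19), the last term is $o(n)$ and the whole right side is $O(n)$. By (18),
$$\nu_j^{-4}\mathbb A|d^0|_\mu^2\le(1-\delta)c'^2\big[2(n'-j)A_j-(n'-j)^2(A_{j+1}-A_j)\big]+o(n). \tag{20}$$

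To compare the two defects, write $M^+=M+\nu_j\bar g_I+\Delta$, where $\Delta$ is the value on $I$ of $\sum_Jd_J\cdot\phi_J$, summed over the ancestors of $I$. We have
$$d-d^0=\big[\alpha_j(M^+)-\alpha_j(M)-\nu_j\alpha_j'(M)\bar g_I\big]\xi^++\nu_j\alpha_j'(M)\bar g_I(\xi^+-\xi).$$
Both $\alpha_j'$ and $\alpha_j''$ are $O(n^{-1/2})$ on $\mathbb R$. Therefore
$$|d-d^0|\le Cn^{-1/2}\big(|\Delta|+\nu_j^2\bar g_I^2+\nu_j\eta|\bar g_I|(1+|\omega|)\big).$$

Let $\mathsf d_j$ be the RMS value of $|d|$ at level $j$. By (19),
$$(\mathbb A|d-d^0|^2)^{1/2}\le C\nu_j^2+Cn^{-1/2}\sum_{i<j}\mathsf d_i .$$
Since $\sum_{i<j}\nu_i^2\le\nu_j^2$, induction on $j$ gives $\mathsf d_j=O(\sqrt n\,\nu_j^2)$ for large $n$. The last display is then $O(\nu_j^2)$. Thus (20) also holds for $d$.

*Summation.* The error (17) equals $-\sum_jf_j$, where $f_j=\sum_I\int_0^\theta d_I\cdot\phi_I$. Each primitive is supported in its own cell, so the mean square of $f_j$ is
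$$h_j^2\,\mathbb A|d|_\mu^2=\sigma^4\nu_j^{-4}\mathbb A|d|_\mu^2.$$

Reversing the sign of $g_I$ in every period preserves the joint law. It reverses $d_I$ and leaves the ancestors' defects unchanged. Hence the variables $f_j(\theta)$ are orthogonal for each $\theta$. By (20) and (10), the total mean square is at most
$$\sigma^4\big[c'^2(n'+1)^2\kappa^2+o(n^2)\big].$$

Finally, on each cell $f_j$ is a rescaled element of the finite-dimensional space $\mathcal V$. So the total variation of $f_j^2$ is at most $Ch_j^{-1}\int f_j^2$, and its grid average is at most $(1+C/(mh_j))\int f_j^2$. Since $\sum_{j<n}1/(mh_j)\le2$, passing to grid averages adds only $O(n\sigma^4)$. ∎

**Step 3: the finest scales.** Fix $\delta<a/4$, and put
$$L=\log\sigma^{-2},\qquad m_*=\sigma^{-2}L^{-3/2},\qquad n=\lceil\log_K\min(m,m_*)\rceil.$$
The hypotheses of Lemma E.2 hold, and $n\log K\sim\Lambda$. Apply it to $W/(a-4\delta)$ and multiply the resulting functions by $a-4\delta$. Then $|Y^\tau|\le a-4\delta$, and the error bound of the lemma is divided by $a-4\delta$.

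At each grid point, the residual $\widetilde W^\tau-\widetilde W_n^\tau$ is centered Gaussian, independent across periods, with variance at most $\sigma^2K^{-n}$. If $m>m_*$, its RMS value is at most $\sigma^2L^{3/4}=o(\sigma^2\Lambda)$, and we leave it uncorrected.

If $m\le m_*$, run a scalar copy of (16) at each interior grid point, starting from zero. Use $\mu_1=1$, the corresponding value of $R$, and
$$\alpha=\frac{\delta}{m\sqrt R},\qquad \eta=\frac{\sigma}{\alpha\sqrt m},\qquad \omega=\frac{\text{residual}}{\alpha\eta}.$$
Here $\eta\to0$ and $\omega$ has variance at most one. By Lemma E.1, $\alpha(\xi^+-\xi)$ matches the residual with long-run mean square error $O(\alpha^2\eta^4)=O(\sigma^4)$. Interpolate the values $\alpha\xi$ linearly, with zero at both endpoints, and add the derivative to $Y^\tau$. The added function has mean zero and is bounded by $2\delta$.

In either case $|Y^\tau|\le a-2\delta$, and replacing $\widetilde W_n^\tau$ by $\widetilde W^\tau$ in (17) adds only $o(\sigma^2\Lambda)$ to the error bound.

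**Step 4: the load policy.** Let $\tilde r$ be an independent copy of $r$, and take
$$W_t=r_t-r_0+\gamma\int_0^t\tilde r_s\,ds. \tag{21}$$
This is a centered Gaussian process with stationary increments and variance $\sigma^2t$, so it is a Brownian motion. Put $\bar Y^\tau=\mathsf E[Y^\tau\mid r]$, which depends only on $r$ up to time $\tau$.

Let $h=\lceil m/m_*\rceil/m$. At the grid time $t=\tau+\theta$, with $\tau\ge0$ and $0<\theta\le1$, set
$$u_t=\frac{r_t-r_{t-h}}h+r_\tau+m\int_{\theta-1/m}^\theta\bar Y^\tau, \tag{22}$$
with each of the first two terms clipped to $[-\delta,\delta]$. Then $|u_t|\le a$, and Lemma 2.1 gives an admissible policy.

Before clipping, those two terms are Gaussian with variances at most $L^{-3/2}$ and $\sigma^2/2\gamma$. Clipping therefore changes them by $o(\sigma^2)$ in RMS, and we may ignore it.

The first term of (22) contributes to $y_t$ the average of $r_s-r_{s-1}$ over the grid times $s\in(t-h,t]$. If $m\le m_*$, this equals $r_t-r_{t-1}$. Otherwise it differs from $r_t-r_{t-1}$ by at most $2\sigma/\sqrt{m_*}=o(\sigma^2\Lambda)$ in RMS. The other two terms contribute
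$$r_{\tau-1}+\theta(r_\tau-r_{\tau-1})+\int_0^\theta(\bar Y^\tau-\bar Y^{\tau-1}).$$
Thus, up to $o(\sigma^2\Lambda)$ in RMS,
$$e_t=\mathsf E\Big[\widetilde W^\tau(\theta)-\int_0^\theta(Y^\tau-Y^{\tau-1})\ \Big|\ r\Big].$$
Jensen's inequality gives
$$\limsup\frac{2\pi\mathcal E^*}{\sigma^2\Lambda}\le\frac{\kappa}{a-4\delta}\cdot\frac{(1+\delta)(1+2\delta)}{1-\delta}\cdot\frac{1+\log K}{\log K}.$$
Let $\delta\downarrow0$ and $K\to\infty$. ∎

### F. Proof of Proposition 3.3

The construction is pulse-width modulation with interleaved carriers. Fix $\delta\in(0,1/8)$ with $2+4\delta\bar q<b$, and let $\bar r$ be $r$ clipped to $[-\delta,\delta]$. Put $y_t=0$ for $t\le0$. At each later grid time, move $y_t$ as far toward $\bar r_t$ as a step of size $1/m$ allows. Then $|y_t|\le\delta$.

**Realization.** Each load draws an independent phase $\varphi$, uniform on $[0,4)$. It runs at time $t$ exactly when
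$$\operatorname{dist}(t-\varphi,4\mathbb Z)-1<y_t .$$
The carrier on the left is uniform on $[-1,1]$, so the mean mode is $y_t$.

The carrier has slopes $\pm1$ and $y$ is 1-Lipschitz, so there is at most one mode change per slope. It occurs within $\delta+1/m$ of a zero of the carrier. These zeros are two units apart, so the dwell constraint holds for large $m$.

**QoS.** With $y\equiv0$ the mode is a square wave, whose integral over any interval is at most $2$ in absolute value. By (7), its QoS has the same bound. The actual mode differs from it on at most a fraction $2\delta+1/m$ of each period. Hence, for large $m$,
$$|\mathcal L_\tau|\le2+(4\delta+2/m)\bar q\le b.$$

**Error.** Suppose $t>\delta$ and $\bar r_t>y_t$. There is a last grid time $s\in[0,t)$ with $\bar r_s\le y_s$, since otherwise $y_t=t>\delta$. After time $s$ the output rises at unit speed. Therefore
$$(\bar r_t-y_t)_+\le\sup_{0\le s\le t}\,[r_t-r_s-(t-s)].$$

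By (21) and Jensen's inequality, the second moment of this supremum is at most that of $\sup_{s\ge0}(W_s-s)$. The latter variable is exponential with mean $\sigma^2/2$, so its second moment is $\sigma^4/2$. The negative part obeys the same bound.

Thus $\mathsf E(\bar r_t-y_t)^2\le\sigma^4$. Since $r_t-\bar r_t$ has RMS value $o(\sigma^2)$, we conclude that $\mathcal E\le(1+o(1))\sigma^2$. ∎
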